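# Characterizing potential-driven flows on 3-connected networks via ASTS orientations of flow differences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Potential-driven flows are acyclic, and the ASTS orientations of Becker and Hiller turn this fact into a combinatorial relaxation. The difference of two potential-driven flows in the same network is acyclic as well. We prove a converse. Consider a 3-connected network and an arbitrary rule that selects one flow for every balanced demand vector. The selected flows arise from node potentials and continuous, strictly increasing loss functions if and only if the difference of any two distinct ones is acyclic and does not vanish on a spanning tree. If the rule also commutes with scaling, the loss functions are power laws with a common exponent. Among connected simple graphs, the converse holds exactly for those whose blocks are single edges or 3-connected, and we describe all such rules on the remaining ones. The results require the demands at all nodes to vary, and we show that this cannot be dropped in general.

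## 1 Introduction

Stationary models of gas, water and direct current networks combine two kinds of constraints. Flow is conserved at the nodes, and there are node potentials $\pi_v$ with

$$\pi_u-\pi_v=\phi_a(q_a)\qquad\text{for all arcs } a=uv, \tag{1}$$

where $\phi_a$ is an increasing loss function of the flow $q_a$. Equation (1) is the source of nonconvexity in optimization models for these networks. It is therefore natural to replace it, or to support it, by combinatorial conditions.

Becker and Hiller [BH20] do this with ASTS (acyclic source-transshipment-sink) orientations, which record what conservation and acyclicity imply for the flow directions. They obtain a relaxation, and it is not clear how much of (1) such conditions can express. At first sight they express very little. Equation (1) asserts that certain numbers add up to zero around every cycle, whereas an orientation only records signs.

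**Our contribution** We apply the ASTS condition to the *change* of the flow between two demand vectors. A rule that assigns flows to demand vectors is called an *ASTS rule* if every such change is acyclic and does not vanish on a spanning tree. This definition mentions neither potentials nor loss functions, and it assumes no continuity. For rules defined on all balanced demand vectors we prove the following.

- On a 3-connected network, the ASTS rules are exactly the potential-driven rules (Theorem 1). Thus potentials and loss functions can be derived from sign conditions. The theorem also covers strict flow bounds, and it holds locally on any open set of demands.
- On a 3-connected network, the ASTS rules that commute with scaling are exactly those given by $\phi_a(t)=\beta_a\operatorname{sgn}(t)|t|^r$ (Corollary 1). This is the family containing the laws of Ohm, Hazen–Williams and Weymouth.
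- On a 2-connected simple network, the ASTS rules are exactly those assembled along Tutte's decomposition from potential-driven pieces and from antichains on cycles (Theorem 3). On a connected simple network, all ASTS rules are potential-driven if and only if every block is an edge or 3-connected (Theorem 4).
- On a 3-connected network, an unknown ASTS rule with zero flow at zero demand can be predicted from polynomially many random scenarios, with small additive error and small failure probability. On a cycle, exponentially many can be necessary (Theorem 5).

Meshing is the reason why the usual relaxations are weak [BH20]. Our results show that it is also what makes acyclicity strong.

**Related work** Combinatorial models for the directions of a single flow are studied in [BH20, HP21]. It is classical that (1) is the optimality condition of a separable convex program [Duf47, CCH+78]. The acyclicity of flow differences is classical too. It underlies uniqueness and monotonicity results such as those of [Duf47, GV85, MVZ20]. For 0/1 vectors, the same pairwise condition is the separation property of Galashin and Postnikov [GP17]. We are not aware of an earlier converse.

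Separable objectives have been derived from axioms in utility theory [Deb60, Gor68], rationing [You87, MS13] and inference [Csi91]. These results start from a preference order, or from a rule for varying sets of agents or constraints. Here there is one fixed network, and only the demands vary.

The closest earlier work is due to Zaslavsky [Zas12]. He proves that every biased expansion of a 3-connected graph comes from a group, and he decomposes biased expansions of 2-connected graphs. An ASTS rule would define a biased expansion if the flows on each spanning tree could be prescribed independently over their whole ranges. This solvability property fails in general. For example, with $\phi_a=\arctan$, two consecutive arcs of a triangle cannot both carry flow 1. Theorems 1, 3 and 4 are ordered counterparts of Zaslavsky's results that do not need solvability. From his work we take the link between $K_4$ and associativity, and the idea of adding edges between highly connected nodes. In place of solvability we use local coordinates, an induction by contraction, and a local-to-global argument based on acyclicity.

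## 2 General model

Let $G=(V,E)$ be a connected loopless graph with $n\ge2$ nodes and $m$ edges. Parallel edges are allowed except in Section 5. A $k$-connected graph has more than $k$ nodes. Each edge gives two opposite arcs $a$ and $\bar a$. Paths and cycles are traversed in a fixed direction and identified with their arcs. A cycle uses at least two distinct edges.

A *flow* is a real vector $q$ on the arcs with $q_{\bar a}=-q_a$. We write $q_H$ for its restriction to a subgraph $H$, and $M_H=\{q_H\mid q\in M\}$ for a set $M$ of flows. For a path or cycle $P$, the inequality $q_P\le q'_P$ refers to the arcs of $P$ in their direction. The *demand vector* $\partial q$ lists the net outflows of the nodes. It lies in

$$B:=\Big\{b\in\mathbb R^V \;\Big|\; \sum_{v} b_v=0\Big\}.$$

**Definition 1** *Loss functions* are continuous, strictly increasing functions $\phi_a$ on open intervals, with $\phi_{\bar a}(-t)=-\phi_a(t)$. A set of flows is *potential-driven* if there is one system of loss functions for which every flow in the set satisfies (1) with some potential $\pi$. □

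If the set contains the zero flow, subtracting the potential of that flow gives the usual normalization $\phi_a(0)=0$.

**Definition 2** A *rule* on $U\subseteq B$ assigns to each $b\in U$ a flow $\rho(b)$ with $\partial\rho(b)=b$. It is potential-driven if $\rho(U)$ is.

Let $I$ be a nonempty box of flows given by strict, possibly infinite, bounds $\underline q_a<q_a<\overline q_a$. A rule is *complete* if $U=\partial(I)$ and $\rho(U)\subseteq I$ for some such box. □

A complete rule thus serves every demand vector that can be served within the bounds. Its domain is open and convex. Every rule on $B$ is complete.

## 3 ASTS rules and their basic properties

**Definition 3** A rule $\rho$ on $U$ is an *ASTS rule* if, for all distinct $b,b'\in U$, the difference $d=\rho(b')-\rho(b)$ satisfies:

- (A1) there is no cycle with $d_a>0$ on all of its arcs;
- (A2) there is no spanning tree on which $d$ vanishes.

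The image of an ASTS rule on a nonempty open subset of $B$ is called a *sheet*. □

By flow conservation, (A1) says that the arcs with $d_a>0$ form an ASTS orientation, in the sense of [BH20], of the subgraph they span. Sources, sinks and transshipment nodes are given by the signs of $b'-b$. Condition (A2) excludes degenerate rules, such as sending all flow along a fixed spanning tree of a meshed network.

**Lemma 1** *Let $\rho$ be an ASTS rule on a nonempty open set $U$, and let $M=\rho(U)$.*

*(i) We have $\|\rho(b')-\rho(b)\|_\infty\le\frac12\|b'-b\|_1$. Hence $\rho\colon U\to M$ is a homeomorphism.*

*(ii) For every spanning tree $T$, the map $q\mapsto q_T$ is a homeomorphism of $M$ onto an open subset of $\mathbb R^{n-1}$.*

*(iii) For all $q,q'\in M$ and all cycles $C$,*

$$q_C\le q'_C\implies q_C=q'_C. \tag{C}$$

*Conversely, a rule whose image satisfies (C) is an ASTS rule. A set of flows that satisfies (C) and is homeomorphic to a nonempty open subset of $\mathbb R^{n-1}$ is a sheet.* □

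PROOF By (A1), the difference decomposes into paths of total value $\frac12\|b'-b\|_1$. This gives (i). The map $b\mapsto\rho(b)_T$ is continuous by (i) and injective by (A2), so (ii) follows from invariance of domain.

Suppose that $q_C\le q'_C$ and $q_C\ne q'_C$. The arcs of $C$ on which equality holds lie in a spanning tree. By (ii) we can raise $q'$ slightly on these arcs while staying in $M$. The resulting flow exceeds $q$ on all of $C$, contradicting (A1).

Conversely, (C) implies (A1), and applied to fundamental cycles it implies (A2). It also makes $\partial$ injective, since a nonzero circulation is positive on some cycle. The last claim now follows from invariance of domain. ■

We call the coordinates in (ii) the *$T$-chart*. If a sheet is potential-driven, then its potentials, normalized to be zero at one node, also form a chart.

**Remark 1** In a simple graph it suffices to check (C) on chordless cycles. Indeed, let a cycle violating (C) have a chord. If $q'-q$ is nonzero on the chord, the shorter cycle that uses the chord in its positive direction violates (C). Otherwise one of the two shorter cycles contains a positive arc and violates (C). □

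**Lemma 2** *Let $M$ be a sheet.*

*(i) If $H$ is a connected subgraph with at least one edge, then $M_H$ is a sheet of $H$, and the restriction map $M\to M_H$ is open.*

*(ii) Let $n\ge3$, $e\in E$ and $q^0\in M$. Let $G/e$ arise by contracting $e$ and deleting loops. Restriction maps the slice $\{q\in M\mid q_e=q_e^0\}$ homeomorphically onto a sheet of $G/e$.* □

PROOF For (i), extend a spanning tree $T'$ of $H$ to one of $G$. The corresponding chart shows that $q\mapsto q_{T'}$ is an open map. It factors through the continuous map $M_H\to M_{T'}$, which is bijective by (C). The latter map is therefore a homeomorphism onto an open set, and both claims follow.

For (ii), the $T$-chart for a tree $T\ni e$ identifies both the slice and its restriction with an open subset of $\mathbb R^{n-2}$. Condition (C) is inherited, because every cycle of $G/e$ is a cycle of $G$, possibly after inserting $e$. ■

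A *bond* is a partition $(S,R)$ of $V$ into two nonempty sets that induce connected subgraphs. A flow $q'$ arises from $q$ by a *push* across $(S,R)$ if the two flows agree inside $S$ and inside $R$, and $q'_a>q_a$ for all arcs from $S$ to $R$. By (C), raising one coordinate of a $T$-chart is a push across the fundamental bond of that arc.

A function $f$ on a set of flows is *increasing along* a path $P$ if $q_P\le q'_P$ implies $f(q)\le f(q')$, with strict inequality when $q_P\ne q'_P$. Such a function depends only on $q_P$. The next lemma lets us verify this property locally.

**Lemma 3** *Let $M$ be the image of a complete ASTS rule, and let $f\colon M\to\mathbb R$ be continuous. If $f$ is increasing along $P$ on a neighborhood of each point, then it is increasing along $P$ on $M$.* □

PROOF We first construct a step from a flow $p\in M$ towards another flow $q'\in M$. Put $d=q'-p$, and let $a=uv$ be any arc with $d_a>0$. Let $X$ be the set of nodes reachable from $v$ on arcs with $d\ge0$. Then $X$ is connected, $d$ is positive on all arcs entering $X$, and $u\notin X$ by (C).

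Let $S$ be the component of $G-X$ containing $u$. Then $(S,V\setminus S)$ is a bond, and $d$ is positive on all arcs leaving $S$. Choose a spanning tree in which this is the fundamental bond of $a$, and raise $p_a$ slightly. We obtain a flow $p'\in M$, arbitrarily close to $p$, that lies between $p$ and $q'$ on every arc and has $p'_a>p_a$.

Now let $q_P\le q'_P$. Consider the set $K$ of all $p\in M$ that lie between $q$ and $q'$ on every arc and satisfy $f(p)\ge f(q)$. Since the rule is complete and continuous, $M$ is closed in the box $I$. Hence $K$ is compact, and it contains $q$.

Choose $p\in K$ with minimal $\ell_1$-distance to $q'$. If $p\ne q'$, a small step gives a flow $p'$ with $p_P\le p'_P$, and so $f(p')\ge f(p)$. Then $p'\in K$ is closer to $q'$, a contradiction. Therefore $f(q')\ge f(q)$.

If $q_P\ne q'_P$, first take a small step from $q$ with $a\in P$. This strictly increases $f$, and the inequality just proved applies to the new flow and $q'$. ■

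## 4 ASTS rules as exact models of potential-driven flows

We can now state the main result.

**Theorem 1** *Let $G$ be 3-connected and let $\rho$ be a complete rule. The following statements are equivalent:*

*(i) $\rho$ is potential-driven.*

*(ii)* (energy characterization) *Fix one arc for each edge. There are differentiable, strictly convex functions $\Phi_a$ on open intervals such that every $\rho(b)$ minimizes $\sum_a\Phi_a(q_a)$ subject to $\partial q=b$.*

*(iii)* (pair characterization) *Every set consisting of two flows of $\rho$ is potential-driven.*

*(iv)* (ASTS characterization) *$\rho$ is an ASTS rule.*

*On the flow values that occur, the loss functions are unique up to replacing each $\phi_{uv}$ by $\lambda\phi_{uv}+c_u-c_v$, with $\lambda>0$ and $c\in\mathbb R^V$.* □

The substantial implication is (iv) ⟹ (i). Its proof uses two published results.

**Contractible edges** [Tho80]. Every 3-connected graph with at least five nodes has an edge $e$ such that $G/e$ is 3-connected.

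**Generalized associativity** ([Mak05]; see also [Acz66, Gor68]). Let $X,Y,Z$ be open intervals. Let $F$, $K$, $F'$, $K'$ be real functions on $X\times Y$, $Y\times Z$, $F(X\times Y)\times Z$ and $X\times K(Y\times Z)$, respectively. Suppose that they are continuous and strictly increasing in each variable, and that

$$F'(F(x,y),z)=K'(x,K(y,z)).$$

Then $\zeta\big(F'(F(x,y),z)\big)=\alpha(x)+\beta(y)+\gamma(z)$ for some continuous, strictly increasing functions $\alpha,\beta,\gamma,\zeta$.

We say that a sheet is potential-driven *near* a point if some neighborhood of the point in the sheet is potential-driven.

**Lemma 4** *Let $M$ be a sheet, $q^0\in M$, and $H$ a 2-connected spanning subgraph of $G$. If $M_H$ is potential-driven near $q_H^0$, then $M$ is potential-driven near $q^0$.* □

PROOF Restriction to $H$ is a homeomorphism on $M$, so the potentials for $H$ form a chart of $M$ near $q^0$. Let $a=uv$ be an arc outside $H$. Normalize $\pi_v=0$ and work in a small box of this chart.

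For $w\notin\{u,v\}$, a change of $\pi_w$ alone preserves the flow on a $u$-$v$-path in $H-w$. By (C) it preserves $q_a$. Raising $\pi_u$ raises the flow on the first arc of a $u$-$v$-path in $H$ and preserves it on the other arcs. By (C) it raises $q_a$. Hence $q_a$ is a continuous, strictly increasing function of $\pi_u-\pi_v$. We take its inverse as $\phi_a$ and intersect the finitely many neighborhoods used. ■

**Lemma 5** *Let $G$ be 2-connected. Let a sheet be potential-driven for two systems of loss functions, with potentials $\pi$ and $\pi'$ normalized at the same node. Then near each point $\pi'=\lambda\pi+c$, with unique constants $\lambda>0$ and $c\in\mathbb R^V$.* □

PROOF Subtract from the potentials and loss functions their values at the given point. The functions $g_a=\phi'_a\circ\phi_a^{-1}$ are then defined near 0, with $g_a(0)=0$.

Let $a,a',a''$ be distinct arcs of a cycle. As $\pi$ is a chart, we may prescribe the losses $s$, $t$, $-s-t$ on these arcs and 0 on the other arcs of the cycle, for all small $s,t$. Summing the losses of the second system gives

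$$g_a(s)+g_{a'}(t)=-g_{a''}(-s-t).$$

Setting $s=0$ or $t=0$ shows that $g_a=g_{a'}$ and that this function is additive near 0. Being continuous and strictly increasing, it is linear with positive slope.

Any two nonparallel edges lie on a common cycle with at least three edges, so all slopes agree. The constants are unique because $\pi$ is a chart. ■

The next theorem is stated for subgraphs, as this form is needed in Section 5.

**Theorem 2** *Let $M$ be a sheet of a connected graph $G$, and let $H$ be a 3-connected subgraph.*

*(i) $M_H$ is potential-driven near each of its points.*

*(ii) If $M$ is the image of a complete rule, then $M_H$ is potential-driven.* □

PROOF (i) By Lemma 2 we may assume $H=G$. Fix $q^0\in M$. We use induction on $n$.

*Case 1: $n=4$.* Choose a spanning $K_4$ on the nodes $1,2,3,4$. Let $(x,y,z)=(q_{12},q_{23},q_{34})$ range over a small box around $q^0$ in the chart of this path. Applying (C) to the four triangles gives

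$$q_{13}=F(x,y),\qquad q_{24}=K(y,z),\qquad q_{14}=F'(q_{13},z)=K'(x,q_{24}),$$

with functions that are strictly increasing in each variable. They are continuous by Lemma 2(i) and Lemma 1(ii). Generalized associativity yields

$$\zeta(q_{14})=\alpha(q_{12})+\beta(q_{23})+\gamma(q_{34}).$$

So the restriction to the 4-cycle is potential-driven near $q^0$, and Lemma 4 applies.

*Case 2: $n\ge5$.* Choose $e=\{u,v\}$ such that $G/e$ is 3-connected. Let $G'$ arise from $G$ by deleting all edges between $u$ and $v$. Then $G'$ is 2-connected and has the same edges as $G/e$. By Lemma 2(ii) and induction, there are loss functions on these edges for which the slice $q_e=q^0_e$ is potential-driven on $G/e$ near $q^0$. We show that they remain valid on $G'$ outside the slice.

Let $T$ consist of $e$ and a spanning tree of $G-u$. Given $q$ near $q^0$, reset its coordinate $q_e$ in the $T$-chart to $q^0_e$. The resulting flow lies in the slice and is near $q^0$. By (C) it agrees with $q$ on all of $G-u$. Since $G-u$ is a subgraph of $G/e$, the flow $q$ satisfies (1) on $G-u$ for some potential.

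In the same way, $q$ satisfies (1) on $G-v$, with the same loss functions. The two potentials differ by a constant on the connected graph $G-u-v$, so after a shift they combine to one potential on $V$. Every edge of $G'$ lies in $G-u$ or in $G-v$. Hence $M_{G'}$ is potential-driven near $q^0_{G'}$, and Lemma 4 completes the induction.

(ii) By (i), $M$ is covered by connected open sets $W$ for which $W_H$ is potential-driven. Let $\pi^W\colon W\to\mathbb R^{V(H)}$ be the corresponding potentials, normalized at a common node. By Lemmas 2(i) and 5, any two of them are locally related on their overlap by a unique transformation $\pi\mapsto\lambda\pi+c$.

The germs of the normalized maps $\lambda\pi^W+c$ with $\lambda>0$ therefore form a covering space of $M$. Since $M$ is homeomorphic to an open convex set, this covering has a global section. That is, there is a continuous map $\pi\colon M\to\mathbb R^{V(H)}$ which is locally of the form $\lambda\pi^W+c$.

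For an arc $a=uv$ of $H$, the function $\pi_u-\pi_v$ is locally increasing along the path consisting of $a$. By Lemma 3 it equals $\phi_a(q_a)$ on all of $M$, for a strictly increasing function $\phi_a$. The values of $q_a$ form an open interval, because $M$ is connected and $q\mapsto q_a$ is open. Finally, $\phi_a$ is continuous, as it locally agrees with an affine transform of a loss function. ■

PROOF OF THEOREM 1 With $\phi_a=\Phi'_a$, equation (1) is the Lagrange condition of the convex program in (ii). Hence (i) and (ii) are equivalent. The implication (i) ⟹ (iii) is immediate.

Under (iii), any two flows $q,q'$ of the rule satisfy $\sum_{a\in C}(\phi_a(q'_a)-\phi_a(q_a))=0$ on every cycle $C$, for suitable loss functions. This gives (C) and thus (iv).

The implication (iv) ⟹ (i) is Theorem 2(ii). Uniqueness follows from Lemma 5, since the image of the rule is connected. ■

One further property determines the form of the loss functions.

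**Corollary 1** *Let $G$ be 3-connected. A rule $\rho$ on $B$ is an ASTS rule with $\rho(sb)=s\rho(b)$ for all $s\in\mathbb R$ and $b\in B$ if and only if it is potential-driven with*

$$\phi_a(t)=\beta_a\operatorname{sgn}(t)\,|t|^r$$

*for some $\beta_a>0$ and one exponent $r>0$.* □

PROOF These loss functions give (C), so they admit at most one flow for each demand vector. Multiples of solutions are solutions, which proves one direction.

For the other, apply Theorem 1 and normalize $\phi_a(0)=0$. By scaling, every arc attains all real flow values. For $s>0$, the functions $t\mapsto\phi_a(st)$ are again loss functions for $\rho$. Uniqueness gives $\phi_a(st)=\lambda(s)\phi_a(t)$, with $\lambda$ independent of $a$. The function $\lambda$ is multiplicative and strictly increasing, so $\lambda(s)=s^r$ with $r>0$.

Likewise $-\phi_a(-t)=\kappa\phi_a(t)$ for some $\kappa>0$. Applying this identity twice gives $\kappa=1$. ■

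The next example shows what goes wrong without 3-connectivity, and also when the demand at a single node is fixed.

**Example 1** On a triangle, consider the flows with

$$q_{13}=F(q_{12},q_{23}),\qquad F(s,t)=s+t+\max\{s,t\}.$$

Adding a multiple of the unit circulation changes $F(q_{12},q_{23})-q_{13}$ continuously, strictly monotonically and without bound. So there is exactly one such flow for each $b\in B$. As $F$ is strictly increasing in each variable, (C) holds and we have an ASTS rule.

Here $F(0,6)=F(4,4)$ and $F(4,9)=F(8,6)$. Loss functions would therefore satisfy

$$\phi_{12}(0)+\phi_{23}(6)=\phi_{12}(4)+\phi_{23}(4),\qquad \phi_{12}(4)+\phi_{23}(9)=\phi_{12}(8)+\phi_{23}(6).$$

Adding these equations forces $F(0,9)=F(8,4)$, that is, $18=20$. So the rule is not potential-driven.

Now add a node $w$ to form $K_4$, and let $q_{iw}$ equal the net outflow of $i$ within the triangle. This gives a rule on $\{b\in B\mid b_w=0\}$. For a difference $d$ and $\{i,j,k\}=\{1,2,3\}$ we have $d_{jw}=d_{jk}-d_{ij}$ and $d_{wi}=d_{ki}-d_{ij}$. If $d\ge0$ on the cycle $(i,j,w)$, then $d\ge0$ on $(i,j,k)$, and so $d=0$. By Remark 1, this is an ASTS rule on $K_4$ with one transshipment node. It is not potential-driven. □

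## 5 Decomposition results for ASTS rules

Real networks are rarely 3-connected. We now describe the ASTS rules on all simple connected graphs. Throughout this section, $G$ is simple and rules are defined on all of $B$.

### 5.1 Decomposition along separating pairs

When a network is split at two nodes, the missing part is usually represented by an auxiliary edge. We have to show that this edge can be given a flow. The first lemma is local.

**Lemma 6** *Let $G$ be 2-connected, $M$ a sheet, and $h$ a function defined near $q^0\in M$. If $h$ is increasing along two internally disjoint $x$-$y$-paths, then near $q^0$ it is increasing along every $x$-$y$-path.* □

PROOF We claim the following for every bond $(S,R)$ with $y\in R$. Near $q^0$, a push across $(S,R)$ strictly increases $h$ if $x\in S$, and preserves $h$ otherwise.

We use induction on $|S|$. If $S=\{x\}$, the push raises the first arc of each given path and preserves its other arcs. If $S$ is another single node, one of the two paths avoids it.

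Let $|S|\ge2$. By 2-connectivity, two distinct nodes of $S$ have neighbors in $R$. Split a spanning tree of $S$ into two subtrees that separate these nodes. Call their node sets $S_1,S_2$, and choose arcs $a_i$ from $S_i$ to $R$. The subtrees, the arcs $a_1,a_2$ and a spanning tree of $R$ form a spanning tree $T$.

A push across $(S,R)$ raises exactly the coordinates $a_1,a_2$ of the $T$-chart. Within a small box, it is thus a push across $(S_1,V\setminus S_1)$ followed by a push across $(S_2,V\setminus S_2)$. This proves the claim.

Given an $x$-$y$-path $P$, extend it to a spanning tree. Within a small box of its chart, change one coordinate at a time. The fundamental bond of a tree edge outside $P$ does not separate $x$ from $y$, so that coordinate does not affect $h$. Raising an arc of $P$ strictly increases $h$. ■

**Lemma 7** *Let $G$ be 2-connected, and let $x,y$ be nonadjacent nodes joined by three internally disjoint paths. Let $M$ be the image of an ASTS rule on $B$. The flows in $M$ can be extended continuously to a new edge $\{x,y\}$ so that they form the image of an ASTS rule on $B$ for the larger graph.* □

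PROOF Denote the three $x$-$y$-paths by $P_1,P_2,P_3$. Call a continuous function on an open subset of $M$ a *gauge* if it is increasing along all $x$-$y$-paths. We construct a gauge on all of $M$ in three steps.

*Step 1: local gauges.* Choose arcs $c\in P_2$ and $a\in P_3$. Extend $(P_1\cup P_2\cup P_3)-c-a$ to a spanning tree $T$, and fix $q^0\in M$.

For $q$ near $q^0$, let $\tilde q\in M$ agree with $q$ on $P_1\cup(P_2-c)$ and with $q^0$ on the rest of $T$. By (C), also $\tilde q_c=q_c$. Put $h(q)=\tilde q_a$. The flow $\tilde q$ does not depend on $q$ on $P_3-a$. Applying (C) to the cycles formed by $P_3$ with $P_1$ and with $P_2$ shows that $h$ is increasing along $P_1$ and $P_2$. By Lemma 6, it is a gauge near $q^0$.

Any two gauges at $q^0$ order the nearby flows in the same way. To see this, let $\hat q\in M$ agree with $q$ on $P_1$ and with $q^0$ on the rest of $T$. Every gauge $h$ satisfies $h(q)=h(\hat q)$. On $P_2$, the flows $\hat q$ and $\hat q'$ can differ only at $c$. Hence $h(q')-h(q)$ has the sign of $\hat q'_c-\hat q_c$, which does not depend on $h$.

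*Step 2: level sets.* Identify $M$ with $B$. Let $\chi$ be the demand vector of one unit sent from $x$ to $y$. Write $b=z+t\chi$ with $z\in Z:=\{b\in B\mid b_x=0\}$.

Increasing $t$ for fixed $z$ increases the flow along some $x$-$y$-path. So every gauge is strictly increasing in $t$.

Suppose a gauge has equal values at $(z,t)$ and $(z',t')$. Then the flow difference is positive on no path between $x$ and $y$, in either direction. In its path decomposition, every path with an end at $x$ has its other end outside $\{x,y\}$. Consequently,

$$|t-t'|\le\|z-z'\|_1. \tag{2}$$

Call a continuous real function on an open subset of $Z$ a *level function* if all gauges are locally constant on its graph. By Step 1 and monotonicity in $t$, a level function passes through every point of $B$, and it is locally unique. Two level functions on a connected open set that agree somewhere therefore agree everywhere. By (2), level functions are locally 1-Lipschitz.

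The level function through any point $(z_0,t_0)$ extends to all of $Z$. Otherwise there is a largest open Euclidean ball $D$ around $z_0$ on which it exists. Being Lipschitz on $D$, it extends continuously to the boundary. Near a boundary point, a gauge is constant on its graph, so the function agrees there with the local level function through the limit point. Take these local functions on small balls centered on the boundary. They agree on overlaps, since a nonempty intersection of two such balls is convex and meets $D$. By compactness we obtain an extension to a larger ball, a contradiction.

*Step 3: a global gauge.* Let $g_b\colon Z\to\mathbb R$ be the level function through $b$, and put $h^*(b)=g_b(0)$. Distinct level functions on $Z$ never meet, so one lies strictly above the other. Thus $h^*$ is strictly increasing in $t$. It is continuous, because $\{h^*>s\}$ and $\{h^*<s\}$ are the open regions above and below a continuous graph.

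Let $h$ be a gauge at $(z_0,t_0)$. For $b$ close to this point, the level set of $h$ through $b$ is a graph over a fixed small ball around $z_0$. Hence both $h(b)$ and $h^*(b)$ are strictly increasing functions of $g_b(z_0)$. So $h^*$ is locally a gauge, and by Lemma 3 it is a gauge on $M$.

Assign the flow $h^*(b)$ to the new arc $xy$. The gauge property gives (C) for all cycles through the new edge. The new demand vector is $z+(t+h^*(z,t))\chi$, and it runs through $B$ exactly once. By Lemma 1 we obtain an ASTS rule on $B$. ■

We use Tutte's decomposition [Tut66] in the following form. Every 2-connected simple graph $G$ has a tree decomposition with these properties:

- Adjacent bags share exactly two nodes, and these are joined by three internally disjoint paths in $G$.
- Let $G^+$ arise by adding an *auxiliary edge* for each such pair that is not adjacent. Then each bag induces a cycle or a 3-connected graph in $G^+$.

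We call these induced subgraphs the *pieces*.

**Theorem 3** *Let $G$ be simple and 2-connected. A rule on $B$ is an ASTS rule if and only if its flows can be extended to the auxiliary edges so that*

*(i) their restrictions to each 3-connected piece form a potential-driven set, and*

*(ii) their restrictions to each cycle piece form an antichain for the componentwise order along the cycle.*

*The extension can be chosen to depend continuously on the demand vector.* □

PROOF Given an ASTS rule, add the auxiliary edges one at a time by Lemma 7. This yields an ASTS rule on $B$ for $G^+$. Now (i) follows from Theorem 2(ii), and (ii) is condition (C).

Conversely, (i) and (ii) give (C) within each piece. The two nodes shared by adjacent bags are adjacent in $G^+$, so every chordless cycle of $G^+$ lies in one piece. By Remark 1, (C) holds on $G^+$ and hence on $G$. ■

### 5.2 Decomposition into blocks

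A demand vector determines the demand vectors of the blocks, and this correspondence is a linear bijection. Every cycle lies in one block. Under (C), the flow in a block depends only on the demand vector of that block. Hence the ASTS rules on $G$ are exactly the products of ASTS rules on its blocks. Together with Theorem 3, this describes all ASTS rules on $B$.

**Theorem 4** *Let $G$ be simple and connected. Every ASTS rule on $B$ is potential-driven if and only if each block of $G$ is a single edge or 3-connected.* □

PROOF Suppose that all blocks have this form. Theorem 2(ii) provides loss functions on the 3-connected blocks, and we use the identity on the others. The potentials of the blocks can be shifted to agree at the cut nodes.

For the converse, it suffices to find a counterexample on a single block that is neither an edge nor 3-connected. The triangle is covered by Example 1. Any other such block is the edge-disjoint union of connected graphs $G_1,G_2$ that share exactly two nodes $x,y$, where each $G_i$ contains an $x$-$y$-path $P_i$ with at least two arcs.

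Consider the flows that satisfy $q_{uv}=\pi^i_u-\pi^i_v$ on $G_i$, for two separate potentials coupled by

$$\Delta_2=\Delta_1^3,\qquad \Delta_i:=\pi^i_x-\pi^i_y. \tag{3}$$

A demand vector $b$ can be split between $G_1$ and $G_2$ with one free parameter, namely the amount of $x$-$y$-transport moved from $G_2$ to $G_1$. In this parameter, $\Delta_1$ is affine and strictly increasing, while $\Delta_2$ is affine and strictly decreasing. So (3) selects exactly one flow for each $b$.

Condition (C) holds for cycles within one $G_i$. Any other cycle consists of an $x$-$y$-path in one part and a $y$-$x$-path in the other. For these cycles (C) holds because $\Delta_1$ and $\Delta_2$ always change with the same sign. We thus have an ASTS rule, and it contains the zero flow.

Suppose that it has loss functions, normalized to vanish at 0. Choose arcs $1,2$ on $P_1$ and $3,4$ on $P_2$. Whenever $(s_1+s_2)^3=s_3+s_4$, some flow of the rule has the values $s_i$ on these arcs and vanishes on the rest of both paths. Then

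$$\phi_1(s_1)+\phi_2(s_2)=\phi_3(s_3)+\phi_4(s_4).$$

The choices $(1,0,1,0)$, $(0,1,0,1)$ and $(1,1,4,4)$ give $\phi_3(1)+\phi_4(1)=\phi_3(4)+\phi_4(4)$, a contradiction. ■

## 6 Exploiting ASTS rules algorithmically

An ASTS rule is a function of $n-1$ variables. On a 3-connected network, Theorem 1 reduces it to $m$ functions of one variable. This has a quantitative consequence when the rule is known only through observed flows.

Let $\rho$ be an ASTS rule on $B$ with $\rho(0)=0$. Let $\mu$ be a probability distribution on the demand vectors with total inflow at most 1. We observe the flows for $N$ independent samples from $\mu$ and want to predict the flow for a further independent sample $b$. Probabilities refer to all $N+1$ samples. No potentials are observed.

**Theorem 5** *(i) Let $G$ be 3-connected and $0<\varepsilon<1$. One convex quadratic program, of size polynomial in $m$, $N$ and $1/\varepsilon$, yields piecewise linear loss functions whose rule $\hat\rho$ satisfies*

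$$\Pr\big[\|\hat\rho(b)-\rho(b)\|_\infty>\varepsilon\big]\le\frac{3m^2}{\varepsilon(N+1)}.$$

*(ii) Let $G$ be a cycle of even length $n\ge4$, and let $N\le\frac12\binom n{n/2}$. For every prediction method there are $\rho$ and $\mu$ as above for which the $\ell_\infty$-error is at least $1/(2n)$ with probability at least $1/4$.* □

PROOF (i) By Lemma 1(i), all sampled flows have entries in $[-1,1]$. Put $k=\lceil(m+1)/\varepsilon\rceil$ and fix one arc per edge. Introduce variables $g_{a,j}$ for $-k\le j\le k$, subject to $g_{a,j+1}\ge g_{a,j}+1$. As $m\ge6$, their number is $L=m(2k+1)\le3m^2/\varepsilon$. Interpolating the points $(j/k,g_{a,j})$ and extending linearly gives loss functions $\hat\phi_a$ on $\mathbb R$. Their energy is coercive, so they define a rule $\hat\rho$ on $B$.

Say that $g$ *fits* a flow $q$ if there is a potential with

$$g_{a,j}\le\pi_u-\pi_v\le g_{a,j+1}$$

for each chosen arc $a=uv$, where $[j/k,(j+1)/k]$ is the first grid interval containing $q_a$. The vectors that fit $q$ form a polyhedron.

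By Theorem 1, some $g$ fits any given finite set of these flows. Indeed, we may interpolate the finitely many true loss values by strictly increasing functions on $\mathbb R$ and multiply by a large constant. We choose the vector of least Euclidean norm that fits the $N$ observed flows.

The probability that it does not fit $\rho(b)$ is bounded by the leave-one-out argument of scenario optimization [CC05]. Consider the optimum for all $N+1$ flows. By Carathéodory's theorem, at most $L$ inequalities of the polyhedra certify its optimality. So there are at most $L$ samples whose individual removal changes it. If the chosen vector does not fit $\rho(b)$, then $b$ is such a sample. By symmetry, this has probability at most $L/(N+1)$.

Suppose that it fits $q=\rho(b)$ with potential $\pi$. The flow $p$ with $p_a=\hat\phi_a^{-1}(\pi_u-\pi_v)$ satisfies $p=\hat\rho(\partial p)$ and $\|p-q\|_\infty\le1/k$. Thus $\|\partial p-b\|_1\le2m/k$. Lemma 1(i), applied to $\hat\rho$, gives $\|\hat\rho(b)-q\|_\infty\le(m+1)/k\le\varepsilon$.

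(ii) Write flows as vectors in $\mathbb R^n$ along the cycle. Let $\ell(b)$ be the flow for $b$ whose entries sum to zero. On such vectors, $\nu(w)=\max_a(-w_a)$ is subadditive, and it is positive for $w\ne0$.

For each of the $\binom n{n/2}$ vectors $\sigma\in\{\pm1\}^n$ with sum zero, choose $f(\sigma/n)\in\{\pm1/(2n)\}$, and put $f(0)=0$. These data satisfy

$$f(w')-f(w)\le\tfrac12\nu(w'-w). \tag{4}$$

Taking the minimum of $f(w^i)+\frac12\nu(w-w^i)$ over the data points $w^i$ extends $f$ to all vectors $w$ with sum zero and preserves (4).

Put $\rho(b)=\ell(b)+f(\ell(b))\mathbf 1$. By (4), the difference of two distinct flows of $\rho$ has a negative entry, and by symmetry it has a positive one. So $\rho$ is an ASTS rule with $\rho(0)=0$.

Let $\mu$ be uniform on the vectors $\partial(\sigma/n)$, which have total inflow at most 1. Choose the signs of $f$ independently and uniformly. With probability at least $1/2$, the vector $b$ has not been observed. In that case there are two equally likely flows at distance $1/n$, so the error is at least $1/(2n)$ with conditional probability at least $1/2$. Averaging over the signs proves the claim. ■

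## 7 Conclusions and further work

Applied to a single flow, the ASTS condition is a relaxation. Applied to all differences of a complete rule on a 3-connected network, and combined with the nondegeneracy condition (A2), it is equivalent to the existence of potentials and loss functions. On other simple networks, Theorem 3 locates what is lost. Losses need not be additive along cycle pieces, and neighboring pieces need not measure potential on the same scale.

Two questions remain open. Example 1 shows that one transshipment node can destroy the equivalence, and it would be useful to know which sets of transshipment nodes preserve it. A stability version of Theorem 1, for flows whose differences are only approximately acyclic, would allow measurement errors in Theorem 5.

## References

[Acz66] J. Aczél. *Lectures on Functional Equations and Their Applications*. Academic Press, 1966.

[BH20] K. H. Becker and B. Hiller. Improved optimization models for potential-driven network flow problems via ASTS orientations. Preprint, 2020. Earlier version: ZIB Report 19-58.

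[CC05] G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Math. Programming*, 102:25–46, 2005.

[CCH+78] M. Collins, L. Cooper, R. Helgason, J. Kennington, and L. LeBlanc. Solving the pipe network analysis problem using optimization techniques. *Management Sci.*, 24(7):747–760, 1978.

[Csi91] I. Csiszár. Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Ann. Statist.*, 19(4):2032–2066, 1991.

[Deb60] G. Debreu. Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*. Stanford University Press, 1960.

[Duf47] R. J. Duffin. Nonlinear networks. IIa. *Bull. Amer. Math. Soc.*, 53:963–971, 1947.

[Gor68] W. M. Gorman. The structure of utility functions. *Rev. Econom. Stud.*, 35(4):367–390, 1968.

[GP17] P. Galashin and A. Postnikov. Purity and separation for oriented matroids. arXiv:1708.01329, 2017.

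[GV85] F. Granot and A. F. Veinott, Jr. Substitutes, complements and ripples in network flows. *Math. Oper. Res.*, 10(3):471–497, 1985.

[HP21] O. Habeck and M. E. Pfetsch. Combinatorial acyclicity models for potential-based flows. *Networks*, 2021. doi:10.1002/net.22038.

[Mak05] Gy. Maksa. Quasisums and generalized associativity. *Aequationes Math.*, 69:6–27, 2005.

[MS13] H. Moulin and J. Sethuraman. The bipartite rationing problem. *Oper. Res.*, 61(5):1087–1100, 2013.

[MVZ20] S. Misra, M. Vuffray, and A. Zlotnik. Monotonicity properties of physical network flows and application to robust optimal allocation. arXiv:2007.10271, 2020.

[Tho80] C. Thomassen. Planarity and duality of finite and infinite graphs. *J. Combin. Theory Ser. B*, 29:244–271, 1980.

[Tut66] W. T. Tutte. *Connectivity in Graphs*. University of Toronto Press, 1966.

[You87] H. P. Young. On dividing an amount according to individual claims or liabilities. *Math. Oper. Res.*, 12(3):398–414, 1987.

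[Zas12] T. Zaslavsky. Associativity in multiary quasigroups: the way of biased expansions. *Aequationes Math.*, 83:1–66, 2012. arXiv:math/0411268.
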